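# Optimal Rent-to-Buy in Probabilistic Environments via Rounding and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sequential rent-to-buy problem, a resource costs \$1 per unit time to rent and \$$c$ to buy. In each round it is needed for a time drawn independently from an unknown distribution on a known interval $[0,M]$. Krishnan, Long, and Vitter gave an algorithm whose expected cost in round $t$ is within $O(\sqrt{\log t/t})$ of optimal. It uses $O(c\sqrt t)$ space and processes a use time $x_t$ in $O(\min\{x_t,c\}\sqrt t+\log(ct))$ time. Their proof learns a set of candidate cutoffs by means of VC theory and maintains the candidates in an augmented tree.

We give a short, self-contained proof that needs neither device. Our algorithm rounds use times up to an evenly spaced grid, counts them, and scans the counts. The analysis consists of one observation about rounding and one exponential moment estimate. It gives the same convergence rate, with the same dependence on $c$ and $M$, using $O(\sqrt t)$ space and $O(1)$ worst-case time per round in the unit-cost model. With a different fixed grid, the same procedure also yields their theorem for limited space.

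## 1 Introduction

Suppose that a resource is needed for an unknown length of time. We pay rent at rate 1 until either the need ends or we decide to buy at price $c$. A deterministic strategy is a *cutoff*, the time at which we buy. The standard example is an idle disk: keeping it spinning is renting, and spinning it down is buying. This decision recurs in every idle period, so an algorithm can try to learn a good cutoff from earlier rounds. To be useful inside an operating system, it must do so with little memory and little work per round.

Krishnan, Long, and Vitter [KLV] showed that this is possible when the use times are independent draws from a distribution on $[0,M]$. Their construction has three parts:

1. A three-phase sampling stage fits a set of candidate cutoffs to the distribution. It is analyzed with VC and Chernoff bounds.
2. A second stage tracks the best candidate in a balanced tree with three fields per node. It is analyzed with Hoeffding's inequality, conditioned on the success of the first stage.
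3. A scheduler runs up to three overlapping copies of the two stages.

In this paper we prove their main theorem with a single array of counters. Two observations make this possible.

First, the candidates need not be learned. Fitting $m$ candidates to the distribution gives a discretization error of $O(c/m)$, while spacing them evenly gives $M/m$. But the bound on the sampling error from $m^2$ examples already exceeds $(c+M)/m$, so even spacing loses nothing in the theorem.

Second, the best candidate need not be kept up to date. If we round the *examples* to the grid as well as the cutoffs, then recording an example is one increment, and one scan of the counters evaluates every cutoff. The scan has only $m+1$ steps, against $m^2$ rounds of sampling, so we can afford to perform one step per round.

### 1.1 Related Work

Choosing the cutoff that would have done best on past data goes back to Karlin et al. [KMM]. From [KLV] we keep three ideas: applying this rule to finitely many candidates, restarting at geometrically spaced times, and the fact that delaying a purchase by $h$ costs at most $h$. We use none of their lemmas.

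Keshav et al. [KLP] studied empirically a policy based on a histogram with equal buckets; this is the closest precursor of our algorithm. Helmbold et al. [HLS] applied multiplicative weights to a fixed set of cutoffs. Rounding in the harmless direction to an even grid is also familiar from posted pricing [KlL].

The statistical side of the problem has since been studied under the name *ski rental*. Diakonikolas et al. [DKT] give sample complexity bounds. Besbes et al. [BMM] bound the loss of the empirically best cutoff in terms of Kolmogorov distance, and also analyze delayed cutoffs. Combining such a bound with the Dvoretzky–Kiefer–Wolfowitz inequality [Mas] proves convergence quickly, even without the logarithm. That route relies on a uniform convergence theorem, however, and does not supply the space and time bounds. Regret bounds for repeated ski rental appear in [KBT, HKS]. We know of no earlier proof of the full theorem, including its resource bounds, other than that of [KLV].

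Our tools are standard. Lemma 2 is the usual bound on an expected maximum [BLM], which we prove in full. Spreading a computation over many rounds is a classical technique for data structures [Ove]. The tail inequality in Lemma 3, which is needed only for limited space, appears in discrete form in Cui and Dinitz [CuD]; truncation of large cutoffs is used there and in [DKT]. Our contribution is to show that so little is enough.

Section 2 states the results. Section 3 describes the basic procedure $H$, and Section 4 analyzes it. Section 5 derives the two theorems, and Section 6 concludes.

## 2 Definitions and Main Analytical Results

In round $t$, a *rent-to-buy algorithm* $A$ outputs a cutoff $A(x_1,\dots,x_{t-1})\ge0$, observes the use time $x_t$, and updates its data structures. The cost of cutoff $b$ on use time $x$ is

$$
\mathrm{cost}_c(x,b)=\min\{x,b\}+c\cdot\mathbf 1\{x>b\}.
$$

The use times, or *examples*, are drawn independently from a distribution $D$ on $[0,M]$. The algorithm knows $c$ and $M$ but not $D$. We write

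$$
F(b)=\mathbf E_{z\sim D}\,\mathrm{cost}_c(z,b),\qquad \mathrm{OPT}=\inf_{a\ge0}F(a).
$$

Cutoffs above $M$ are equivalent to $M$, so the infimum may be taken over $[0,M]$. Since $x_t$ is independent of the past, a cutoff $\hat b$ computed from earlier rounds has expected cost $\mathbf E\,F(\hat b)$ in round $t$.

As in the analysis of [KLV], storing a number takes unit space and an arithmetic operation takes unit time. We count the ceiling function as such an operation; Section 5.1 explains why the original theorem does not depend on this. All constants hidden by $O(\cdot)$ in our theorems are absolute.

**Theorem 1** *For any $c>1$ and $M>1$, there is a deterministic rent-to-buy algorithm $R$ that in round $t$*

- *uses $O(\sqrt t)$ space,*
- *outputs its cutoff and updates its data structures in $O(1)$ worst-case time, and*
- *for every distribution $D$ on $[0,M]$ and every $t\ge6$, satisfies*

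$$
\mathbf E_{\vec x\sim D^t}\,\mathrm{cost}_c\big(x_t,R(x_1,\dots,x_{t-1})\big)\le \mathrm{OPT}+18(c+M)\sqrt{\frac{\ln t}{t}}.
$$

This implies Theorem 1 of [KLV]. That theorem allows $O(c\sqrt t)$ space and $O(\min\{x_t,c\}\sqrt t+\log(ct))$ update time, and asks for excess cost at most $k\sqrt{\ln t/t}$ for large $t$, with $k$ independent of $D$. The constant $k$ obtained in [KLV, Section 5.1] is also proportional to $c+M$.

The same procedure gives their result for limited space [KLV, Theorem 2]. The space no longer has to grow with $M$ or $c$.

**Theorem 2** *For any $c>1$, $M>1$, and integer $s\ge2$, there is a deterministic algorithm $R_s$ that uses $O(s)$ space and $O(1)$ time per round and has the following property. There is a $t_0=t_0(c,M,s)$ such that for every distribution $D$ on $[0,M]$ and every $t>t_0$,*

$$
\mathbf E_{\vec x\sim D^t}\,\mathrm{cost}_c\big(x_t,R_s(x_1,\dots,x_{t-1})\big)\le \mathrm{OPT}+\frac{13\min\{c,M\}}{s}.
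$$

## 3 The Main Idea: Algorithm $H$

Algorithm $H$ takes a sample size $n$ and a *grid* $B=\{b_0,\dots,b_m\}$ with $0=b_0<\dots<b_m=M$. For $x\in[0,M]$, let $x^+$ be the smallest grid point that is at least $x$. For Theorem 1 the grid is simply $b_j=jM/m$.

```
Algorithm H(B, n)
  for j = 0, ..., m do                                    (clear)
      N[j] := 0
  repeat n times                                          (count)
      let x be the use time of the current round
      N[j] := N[j] + 1, where b_j = x⁺
  r := n;  p := 0;  best := ∞
  for j = 0, ..., m do                                    (scan)
      r := r − N[j];  p := p + b_j·N[j];  T := p + (b_j + c)·r
      if T < best then { best := T;  answer := b_j }
  return answer
```

The algorithm executes **one loop iteration per round**, after seeing that round's use time. It ignores the use times that arrive while it is clearing or scanning. The counting rounds are fixed in advance, so the counted examples $z_1,\dots,z_n$ are independent draws from $D$.

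In iteration $j$ of the scan,

$$
T=\sum_{i\le j}b_iN[i]+(b_j+c)\sum_{i>j}N[i]=\sum_{i=1}^n\mathrm{cost}_c(z_i^+,b_j).
$$

Hence the returned cutoff $\hat b$ minimizes, over $b\in B$, the average cost on the rounded examples,

$$
\hat G(b)=\frac1n\sum_{i=1}^n\mathrm{cost}_c(z_i^+,b).
$$

## 4 Goodness of Algorithm $H$

### 4.1 Convergence of Algorithm $H$

The excess cost of $\hat b$ is at most a rounding error plus a sampling error.

**Theorem 3** *Let $D$ be a distribution on $[0,M]$, and let $n\ge\ln(m+1)$. Fix $a\in[0,M]$, and put $y=\min\{z,a\}$, where $z\sim D$. Then*

$$
\mathbf E\,F(\hat b)\le F(a)+\mathbf E(y^+-y)+2(c+M)\sqrt{\frac{\ln(m+1)}{n}}.
$$

We prove one lemma for each error term.

**Lemma 1** *For $z,a,b\in[0,M]$ and $y=\min\{z,a\}$,*

$$
\mathrm{cost}_c(z,b)\le\mathrm{cost}_c(z^+,b)\qquad\text{and}\qquad \mathrm{cost}_c(z^+,a^+)\le\mathrm{cost}_c(z,a)+(y^+-y).
$$

*Proof*: The cost is nondecreasing in the use time, which gives the first inequality. Rounding is monotone, so $\min\{z^+,a^+\}=y^+$, and $z^+>a^+$ implies $z>a$. This gives the second. □

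**Lemma 2** *Let $m\ge1$ and $n\ge\ln(m+1)$. Let $z,z_1,\dots,z_n$ be independent and identically distributed, and let $f_0,\dots,f_m$ be measurable functions with values in $[0,K]$. Put $\Delta_j=\mathbf Ef_j(z)-\frac1n\sum_if_j(z_i)$. Then*

$$
\mathbf E\max_j\Delta_j\le2K\sqrt{\ln(m+1)/n}.
$$

*Proof*: Scale so that $K=1$, and let $\lambda=\sqrt{\ln(m+1)/n}\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, any random variable $W\in[-1,1]$ of mean zero satisfies $\mathbf Ee^{\lambda W}\le1+\lambda^2\le e^{\lambda^2}$. Each $n\Delta_j$ is a sum of $n$ independent variables of this kind. By Jensen's inequality,

$$
\exp\Big(\lambda n\,\mathbf E\max_j\Delta_j\Big)\le\sum_{j=0}^m\mathbf Ee^{\lambda n\Delta_j}\le(m+1)e^{n\lambda^2}=e^{2n\lambda^2}.
$$

Taking logarithms gives $\mathbf E\max_j\Delta_j\le2\lambda$. □

*Proof of Theorem 3*: Let $G(b)=\mathbf E\,\mathrm{cost}_c(z^+,b)$ and $\eta=2(c+M)\sqrt{\ln(m+1)/n}$. The functions $f_j(z)=\mathrm{cost}_c(z^+,b_j)$ take values in $[0,c+M]$, so

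$$
\begin{aligned}
\mathbf E\,F(\hat b)&\le\mathbf E\,G(\hat b)&&\text{(Lemma 1)}\\
&\le\mathbf E\,\hat G(\hat b)+\eta&&\text{(Lemma 2)}\\
&\le\mathbf E\,\hat G(a^+)+\eta=G(a^+)+\eta&&(\hat b\text{ minimizes }\hat G\text{ on }B)\\
&\le F(a)+\mathbf E(y^+-y)+\eta&&\text{(Lemma 1).}\qquad\square
\end{aligned}
$$

### 4.2 Computation Time of Algorithm $H$

A run of $H$ lasts $n+2(m+1)$ rounds. It stores $m+1$ counters and $O(1)$ other numbers. For both grids used below, $b_j$ and the index of $x^+$ are given by explicit formulas. The grid is therefore never stored, and every round takes $O(1)$ time, including the rounds spent on initialization.

## 5 Getting Algorithms $R$ and $R_s$ from Algorithm $H$

### 5.1 Algorithm $R$

For $m=1,2,4,8,\dots$ in turn, algorithm $R$ runs $H$ with $b_j=jM/m$ and $n=m^2$, reusing the same memory. The index of $x^+$ is $\lceil mx/M\rceil$. In each round, $R$ outputs the cutoff returned by the last completed run, or $0$ if there is none.

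*Proof of Theorem 1*: The run with parameter $m$ lasts $m^2+2m+2\le5m^2$ rounds. In particular, the first run ends in round 5. Fix $t\ge6$, and let $m$ be the parameter of the last run completed before round $t$. Round $t$ belongs to the run with parameter $2m$, so

$$
m^2<t\le5\big(1+4+\dots+(2m)^2\big)<36m^2.
$$

By Section 4.2, the space is $O(m)=O(\sqrt t)$ and the time per round is $O(1)$.

On the even grid, $y^+-y\le M/m$ for every $y$. Apply Theorem 3 and take the infimum over $a$. Since $m+1\le t$ and $\ln t\ge1$, the expected cost in round $t$ exceeds $\mathrm{OPT}$ by at most

$$
\frac Mm+\frac{2(c+M)\sqrt{\ln(m+1)}}{m}\le\frac{3(c+M)\sqrt{\ln t}}{m}\le18(c+M)\sqrt{\frac{\ln t}{t}}.\qquad\square
$$

If the ceiling function is unavailable, binary search finds the index of $x^+$ in $O(\log t)$ time. This is still within the update bound of [KLV].

### 5.2 Algorithm $R_s$

The proof of the main theorem is now complete. For Theorem 2 the rounding error must be independent of $M$. A fixed grid still suffices, provided its points spread out as they move away from $0$. Let

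$$
g_j=\frac{cj}{s-j}\qquad(0\le j<s),
$$

and let $B$ consist of $M$ and those $g_j$ that are less than $M$. Then $m\le s$. Since $g_j<x$ exactly when $j<sx/(x+c)$, the index of $x^+$ is $\lceil sx/(x+c)\rceil$.

**Lemma 3** *For this grid and any distribution $D$ on $[0,M]$, there is an $a\in[0,M]$ such that, with $z\sim D$ and $y=\min\{z,a\}$,*

$$
F(a)+\mathbf E(y^+-y)\le\mathrm{OPT}+12c/s.
$$

*Proof*: Let $S(u)=\mathbf{Pr}(z>u)$, so that $F(b)=\int_0^bS(u)\,du+cS(b)$. Since $S$ is nonincreasing and right-continuous, $F$ is lower semicontinuous. We may therefore choose $a$ to minimize $F$ on $[0,\ell]$, where $\ell=\min\{M,g_{s-1}\}$. Note that $\mathbf Ey\le F(a)\le F(0)\le c$.

We first show that $a$ is nearly optimal. Suppose that $b\in[0,M]$ has $F(b)<F(a)$. Then $b>\ell$, so $\ell=c(s-1)$ and $\ell S(\ell)\le F(b)\le c$. Hence

$$
F(a)\le F(\ell)\le F(b)+cS(\ell)\le F(b)+\frac{c}{s-1}.
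$$

It follows that $F(a)\le\mathrm{OPT}+2c/s$.

Next we bound the second moment of $y$. For $u\le a$, the inequality $F(a)\le F(u)$ gives $\int_u^aS(v)\,dv\le cS(u)$. Integrating over $u\in[0,a]$ gives $\frac12\mathbf Ey^2\le c\,\mathbf Ey\le c^2$. Therefore $\mathbf E(y+c)^2\le5c^2$.

Finally, either $y=y^+=0$, or $g_j<y\le g_{j+1}$ for some $j\le s-2$. In the latter case,

$$
y^+-y\le g_{j+1}-g_j=\frac{cs}{(s-j)(s-j-1)}\le\frac{2cs}{(s-j)^2}=\frac{2(g_j+c)^2}{cs}\le\frac{2(y+c)^2}{cs}.
$$

Thus $\mathbf E(y^+-y)\le10c/s$. □

*Proof of Theorem 2*: If $M\le c$, buying never helps, and the constant cutoff $M$ is optimal. Otherwise $R_s$ runs $H$ once on the grid above, with $n=\lceil4s^3(1+M/c)^2\rceil$. It outputs $0$ during the run and $\hat b$ in every later round.

Since $\ln(m+1)\le s$, the sampling error in Theorem 3 is at most $c/s$. Lemma 3 then gives $\mathbf E\,F(\hat b)\le\mathrm{OPT}+13c/s$, and we take $t_0=n+2(s+1)$. The space and time bounds follow from Section 4.2. □

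## 6 Conclusions

For independent use times from a distribution on a known bounded interval, the guarantees of [KLV] follow from rounding up, counting, and scanning once per run. Lemma 1 replaces the learned set of candidates and its VC analysis. An array replaces the tree, and consecutive runs replace the overlapping copies. The only probabilistic estimate left is Lemma 2, and the resulting algorithms take constant worst-case time per round in the unit-cost model.

## References

[BLM] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[BMM] O. Besbes, W. Ma, and O. Mouchtaki, "Beyond IID: Data-Driven Decision-Making in Heterogeneous Environments," arXiv:2206.09642 (2022).

[CuD] Q. Cui and M. Dinitz, "Ski Rental with Distributional Predictions of Unknown Quality," arXiv:2602.21104 (2026).

[DKT] I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian, and N. Zarifis, "Learning Online Algorithms with Distributional Advice," *Proceedings of the 38th International Conference on Machine Learning* (2021), 2687–2696.

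[HKS] T. Harada, Y. Kawase, and H. Sumita, "Online Algorithms for Repeated Optimal Stopping: Balancing Baseline Guarantees and Regret," arXiv:2511.04484 (2025).

[HLS] D. P. Helmbold, D. D. E. Long, T. L. Sconyers, and B. Sherrod, "Adaptive Disk Spin-Down for Mobile Computers," *Mobile Networks and Applications* 5 (2000).

[KBT] M. Khodak, M.-F. Balcan, A. Talwalkar, and S. Vassilvitskii, "Learning Predictions for Algorithms with Predictions," arXiv:2202.09312 (2022).

[KlL] R. Kleinberg and T. Leighton, "The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions," *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science* (2003).

[KLP] S. Keshav, C. Lund, S. J. Phillips, N. Reingold, and H. Saran, "An Empirical Evaluation of Virtual Circuit Holding Time Policies in IP-over-ATM Networks," *IEEE Journal on Selected Areas in Communications* 13 (1995).

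[KLV] P. Krishnan, P. M. Long, and J. S. Vitter, "Adaptive Disk Spindown via Optimal Rent-to-Buy in Probabilistic Environments," Duke University Technical Report CS-1995-08 (1995). Journal version in *Algorithmica* 23 (1999). Theorem and section numbers refer to the report.

[KMM] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive Randomized Algorithms for Non-Uniform Problems," *Proceedings of the 1st ACM-SIAM Symposium on Discrete Algorithms* (1990), 301–309.

[Mas] P. Massart, "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability* 18 (1990), 1269–1283.

[Ove] M. H. Overmars, *The Design of Dynamic Data Structures*, Lecture Notes in Computer Science 156, Springer-Verlag, 1983.
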